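# Stability Limits for Linear Estimation With Off-Line Gains Over Multiple Packet Drop Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which unstable linear plants can be tracked with bounded mean-square (MS) error over $m$ independent packet drop channels. Each channel carries one real number per step, without acknowledgments. The encoder and the estimator are linear, and the estimator's matrices depend on the losses only through the current arrival pattern. For memoryless channels and nondegenerate process noise, a detectable plant can be tracked if and only if $\prod_{j\le r}|\lambda_j|^2\Pr\{N<j\}<1$ for every $r$. Here the $\lambda_j$ are the unstable eigenvalues in order of decreasing modulus, and $N$ is the number of packets received in one step. For two-state Markovian channels, the same inequalities are necessary at the smaller, and sufficient at the larger, of the conditional loss probabilities. Hence the largest topological entropy supported by identical channels grows as $m^2$, whereas the sum of their capacities grows as $m$. Sufficiency uses a joint periodic encoder in general. If each sensor detects the plant by itself, local time-invariant filters and at most $m$ stored gains are enough. For raw measurements, a cut condition governs an estimator with one gain vector per sensor, again exactly in the memoryless case. Finally, for Markovian channels and many unstable eigenvalues of a common modulus, we find the exact asymptotic length of the block of loss history that the estimator must use.

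## 1 Introduction

A remote estimator fed by lossy links can be built in two ways. The time-varying Kalman filter (TVKF) adapts its gain to the whole loss history, and its stability has been studied for memoryless and Markovian drops [2, 3]. With coded measurements, memoryless drops and sensors that each observe the plant, its stability depends on the plant only through the spectral radius [4]. A jump estimator instead reads its gain from a table prepared off-line [5]. The table is indexed by the current arrival pattern or by a finite loss history [6, 7]. This is cheaper to run, but it tolerates less instability.

Xu, Gu, Gupta and Tang [1] derived the optimal stationary jump estimator for $m$ Markovian channels. It has $2^m$ gains, and it requires an MS detectability property that is tested by $2^m$ linear matrix inequalities. They gave a necessary condition involving the spectral radius. They also gave a sufficient condition and a cheaper estimator, both obtained by assigning each mode to one sensor through the Wonham decomposition. The fusion of the sensors left over by this assignment was posed as a problem for further study. It is therefore natural to ask how much instability off-line gains can tolerate at all, and what redundant sensors and mode-dependent gains contribute.

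The known exact answers are additive. Let $\mathcal M(A)$ be the Mahler measure of the plant, so that $\log\mathcal M(A)$ is its topological entropy. For a scalar signal and one memoryless channel with loss probability $\varepsilon$, the condition is $\varepsilon\mathcal M(A)^2<1$ [8, 9]. For parallel channels with mode-independent gains and freely allocated capacities, the total capacity $-\frac12\sum_i\log\varepsilon_i$ must exceed the entropy [10, 11]. Chen, Wang and Qiu [12] fix the capacities and design a static encoder and decoder in continuous time. They obtain a majorization condition, which for a cyclic plant is again the total capacity condition. Majorization has also been used for linear coding over Gaussian channels [13].

We show that the limit is not additive when the gains depend on the arrival pattern. The contributions are as follows.

1. For memoryless channels, we find the exact stability region of linear encoders combined with jump linear estimators of any order (Theorem 1). For Markovian channels, the same formula gives an inner and an outer bound. If each sensor detects the plant, the inner bound is attained with local filters and at most $m$ stored gain matrices.
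2. For raw measurements from any number of sensors, we construct a stationary estimator with $m$ gain vectors (Theorem 2). It exists under a cut condition that contains the Wonham-based Mahler measure condition of [1] for every ordering of the sensors. For memoryless channels, the cut condition is also necessary for this estimator.
3. For Markovian channels and $\nu$ unstable eigenvalues of a common modulus, we show that the shortest usable block of loss history has length $(1+o(1))\nu/\beta_*$, with $\beta_*$ explicit (Theorem 3). Sliding windows, as in [6, 7], also need length of order $\nu$.

Several ingredients are borrowed. The code is a real-valued form of priority encoding [14], and unequal protection of unstable modes appears in [15]. The sequential Riccati map of Section 4 appears, with noise terms, in [16]. We also use shorted operators [17], Ky Fan's majorization argument [18], and a normalization argument from nonlinear Perron–Frobenius theory [19].

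Section 2 formulates the problem and states the main theorem, which is proved in Section 3. Section 4 treats raw measurements, and Section 5 treats longer loss histories. Examples and conclusions follow in Sections 6 and 7.

*Notation.* $X'$, $X^*$ and $X^\dagger$ are the transpose, conjugate transpose and pseudoinverse. A superscript $T$ always denotes a power. The spectral radius is $\rho(\cdot)$, and logarithms are natural. If $X\ge0$ has range $\mathcal V$, then $\det_{\mathcal V}X$ is the determinant of its restriction to $\mathcal V$.

## 2 State Estimation With Off-Line Gains

Consider the plant
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\quad 1\le i\le m,\tag{1}$$
with $x(k)\in\mathbb R^n$ and $y_i(k)\in\mathbb R$. Stack the $y_i$ and $C_i$ into $y$ and $C$. The initial state and the stationary white noises $w$ and $v$ have zero mean and finite covariance. They are independent of each other and of the channels. Throughout, $(C,A)$ is detectable and $w(k)$ has covariance $Q>0$; positivity of $Q$ is used only for necessity.

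List the eigenvalues of modulus at least one, with multiplicity, as
$$|\lambda_1|\ge\dots\ge|\lambda_\nu|\ge1,\qquad \nu\ge1,$$
and put $\mathcal M(A)=\prod_j|\lambda_j|$.

Channel $i$ delivers its packet at time $k$ if $\gamma_i(k)=1$ and drops it if $\gamma_i(k)=0$. The $\gamma_i$ are independent stationary Markov chains with transition matrices
$$P_i=\begin{bmatrix}1-q_i&q_i\\ p_i&1-p_i\end{bmatrix},\qquad 0<p_i,q_i<1.$$
Write $\Gamma(k)=\mathrm{diag}\{\gamma_i(k)\}$, and call $\theta(k)=\{i:\gamma_i(k)=1\}$ the arrival pattern. The two conditional loss probabilities of channel $i$ are
$$\varepsilon_i^-=\min\{p_i,1-q_i\},\qquad \varepsilon_i^+=\max\{p_i,1-q_i\}.$$
The channels are memoryless exactly when $\varepsilon^-=\varepsilon^+$.

An *encoder* is a causal linear map $z(k)=\sum_{s\le k}E_{k,s}y(s)\in\mathbb R^m$ with deterministic coefficients. The entry $z_i(k)$ is sent over channel $i$. The encoder is *local* if $z_i$ depends only on $y_i$. A linear estimator has the form
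$$\hat x(k)=\sum_{s<k}G_{k,s}\Gamma(s)z(s).\tag{2}$$

**Definition 1.** The estimator (2) has *block memory* $T$ if each $G_{k,s}$ is a function of the patterns $\theta(t)$ with $T\lfloor s/T\rfloor\le t\le k$. The plant is *$T$-estimable* if some encoder and some estimator with block memory $T$ give $\sup_k\mathbb E\|x(k)-\hat x(k)\|^2<\infty$.

**Remark 1.** Block memory one includes the estimator of [1],
$$\hat x(k+1)=A\hat x(k)+L_{\theta(k)}\Gamma(k)[y(k)-C\hat x(k)],\qquad \hat x(0)=0.\tag{3}$$
It also includes every linear filter, of any order, whose matrices are functions of $k$ and $\theta(k)$. Block memory $T$ allows the matrices to depend on all patterns since the start of the current block. The TVKF is in general excluded, because its weight on a packet depends on all earlier patterns. The system is *MS detectable* in the sense of [1] if some gains in (3) make the noise-free error dynamics MS stable. This implies $1$-estimability. □

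Let $\Pr_\varepsilon$ refer to independent losses with probabilities $\varepsilon_1,\dots,\varepsilon_m$, and let $N$ be the number of arrivals in one step. Define
$$\Delta_r(\varepsilon)=\prod_{j=1}^r|\lambda_j|^2\,{\Pr}_\varepsilon\{N<j\},\qquad 1\le r\le\nu.\tag{4}$$

**Theorem 1.** Under the assumptions of this section, the following hold.

(a) If the plant is $1$-estimable, then $\Delta_r(\varepsilon^-)<1$ for all $r$.

(b) If $\Delta_r(\varepsilon^+)<1$ for all $r$, then the plant is $1$-estimable with a periodic finite impulse response (FIR) encoder and a periodic jump estimator.

(c) Suppose that, in addition to the hypothesis of (b), each pair $(C_i,A)$ is detectable. Then the encoder can be local, time-invariant and FIR. The estimator can be stationary and implemented with $\min\{m,\nu\}$ stored gain matrices.

In particular, for memoryless channels the plant is $1$-estimable if and only if $\max_r\Delta_r(\varepsilon)<1$.

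**Corollary 1.** Let $\mathcal C$ be the supremum of $\log\mathcal M(A)$ over all $1$-estimable plants, and put
$$\mathcal C_0(\varepsilon)=-\tfrac12\sum_{j=1}^m\log{\Pr}_\varepsilon\{N<j\}.$$
Then $\mathcal C_0(\varepsilon^+)\le\mathcal C\le\mathcal C_0(\varepsilon^-)$. If every $\varepsilon_i$ equals a fixed $\varepsilon\in(0,1)$, then as $m\to\infty$,
$$\mathcal C_0(\varepsilon)=\frac{m^2}{4}\Big(\log\frac1\varepsilon-1+\varepsilon\Big)+o(m^2).$$

**Proof.** The upper bound is Theorem 1(a) with $r=\nu$. For the lower bound, apply (b) with $\nu=m$ and each $|\lambda_j|^2$ slightly below $1/\Pr_{\varepsilon^+}\{N<j\}$.

For $0<x<1$, the quantity $-m^{-1}\log\Pr_\varepsilon\{N<xm\}$ lies in $[0,\log(1/\varepsilon)]$. By Cramér's theorem it tends to $x\log\frac{x}{1-\varepsilon}+(1-x)\log\frac{1-x}{\varepsilon}$ for $x<1-\varepsilon$, and to zero otherwise. This limit has integral $\frac12(\log(1/\varepsilon)-1+\varepsilon)$. Dominated convergence finishes the proof. ∎

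The term $j=1$ of $\mathcal C_0$ is the total capacity of [10, 11]. Theorem 2(b) below shows that constant gains in (3) cannot exceed it, evaluated at $\varepsilon^-$, for any $C$.

**Remark 2.** For channels with memory, a gap remains between (a) and (b). The hypothesis of (b) is the weakest possible in terms of $\varepsilon^+$, since memoryless channels can have the same $\varepsilon^+$.

Every estimator also needs $\rho(A)^2\prod_i(1-q_i)<1$. Indeed, a total outage of length $t$ has probability proportional to $\prod_i(1-q_i)^t$, and the noise that entered just before it is amplified by $A^t$. If $p_i+q_i\le1$ for all $i$, this condition is $\Delta_1(\varepsilon^+)<1$. For such bursty channels, (b) is therefore exact whenever $r=1$ maximizes $\Delta_r(\varepsilon^+)$. □

## 3 Necessary and Sufficient Conditions

### 3.1 Preliminaries

For a Hermitian $X\ge0$ and a matrix $H$ with the same number of columns, define
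$$K(X,H)=XH^*(HXH^*)^\dagger,\qquad \mathcal S_H(X)=X-K(X,H)HX.$$
This is the covariance left after a noiseless observation through $H$. Completing the square gives
$$u^*\mathcal S_H(X)u=\min_g\,(u-H^*g)^*X(u-H^*g).$$
Hence $\mathcal S_H(X)$ is positively homogeneous and nondecreasing in $X$, and it does not increase when rows are added to $H$. It is continuous along decreasing sequences of $X$, because two infima commute. Moreover, for all $M$ and $G$,
$$(M-GH)X(M-GH)^*\ge M\mathcal S_H(X)M^*,\tag{5}$$
with equality when $M=I$ and $G=K(X,H)$.

A *random observation* is a random matrix $H$ that takes finitely many values and vanishes with positive probability. A matrix with no rows counts as zero. The observation is *nested* if the row spaces of its values are totally ordered by inclusion.

**Lemma 1.** Let $H$ be a random observation, and let $X\ge0$ have range $\mathcal V$ of dimension $r\ge1$. Then $\mathbb E\mathcal S_H(X)$ has range $\mathcal V$, and
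$${\det}_{\mathcal V}\,\mathbb E\mathcal S_H(X)\ \ge\ {\det}_{\mathcal V}X\,\prod_{j=1}^r\Pr\{\dim H\mathcal V<j\}.\tag{6}$$
Equality holds if $H$ is nested.

**Proof.** Write $X=ZZ^*$, where $Z$ has $r$ independent columns. Then $\mathcal S_H(X)=Z(I-\Pi)Z^*$, where $\Pi$ is the orthogonal projector onto the range of $Z^*H^*$. Its rank is $\sigma=\dim H\mathcal V$. The matrix $D=\mathbb E(I-\Pi)$ satisfies $D\ge\Pr\{H=0\}I>0$, which proves the claim about the range. It remains to compare $\det D$ with $\prod_jb_j$, where $b_j=\Pr\{\sigma<j\}$.

Let $d_1\le\dots\le d_r$ be the eigenvalues of $D$. Let $\Pi_s$ project onto orthonormal eigenvectors for the first $s$ of them. Since $\mathrm{tr}(\Pi_s\Pi)\le\min\{s,\sigma\}$,
$$\sum_{j\le s}d_j=s-\mathbb E\,\mathrm{tr}(\Pi_s\Pi)\ge\mathbb E\max\{s-\sigma,0\}=\sum_{j\le s}b_j.$$
The numbers $1/d_j$ are positive and nonincreasing. Summation by parts therefore gives
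$$\sum_j\log(b_j/d_j)\le\sum_j(b_j-d_j)/d_j\le0,$$
which is (6).

If $H$ is nested, there is one orthonormal basis in which every value of $\Pi$ projects onto the first $\sigma$ coordinates. In that basis $D=\mathrm{diag}\{b_j\}$. ∎

For nested observations, determinants alone decide stability.

**Lemma 2.** Let $B$ be a real invertible matrix, and let $H_1,\dots,H_\tau$ be real nested random observations. Put $\Psi_t(X)=\mathbb E\mathcal S_{H_t}(X)$ and $\Phi(X)=B\,(\Psi_\tau\circ\dots\circ\Psi_1)(X)\,B'$. Suppose that every nonzero real $B$-invariant subspace $\mathcal V$ satisfies
$$|\det(B|_{\mathcal V})|^2\prod_{t=1}^\tau\ \prod_{j=1}^{\dim\mathcal V}\Pr\{\dim H_t\mathcal V<j\}<1.\tag{7}$$
Then the iteration $X\mapsto I+\Phi(X)$, started at zero, converges to a solution of $X=I+\Phi(X)$.

**Proof.** The proof is in the Appendix. ∎

Let $\omega_b$ be the set of packets, out of $mT$, that arrive during the block $\{bT,\dots,bT+T-1\}$. Write $\mathbb E_b$ for expectation conditional on the *later* blocks $\omega_{b+1},\omega_{b+2},\dots$.

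**Definition 2.** Let $c>0$, and let $\pi$ be a law on block patterns with $\pi(\emptyset)>0$. The pair $(\pi,c)$ is a *lower model* if
$$\mathbb E_b\,\varphi(\omega_b)\ge c\,\mathbb E_\pi\varphi$$
for every $b$ and every $\varphi\ge0$ that is nonincreasing under inclusion. It is an *upper model* if the reverse inequality holds.

These inequalities extend to matrix-valued $\varphi$ by taking quadratic forms.

**Lemma 3.** For every $T$, the following hold.

(i) Independent losses with probabilities $\varepsilon^-$ give a lower model with $c=1$. Those with probabilities $\varepsilon^+$ give an upper model with $c=1$.

(ii) Let $\pi$ be the law of $\omega_0$. There is $\kappa\ge1$, independent of $T$, such that $(\pi,1/\kappa)$ is a lower model and $(\pi,\kappa)$ is an upper model. For memoryless channels, $\kappa=1$.

**Proof.** A stationary two-state chain is reversible. Given all patterns after time $k$, the variables $\gamma_i(k)$ are therefore independent, with loss probability $p_i$ or $1-q_i$. This proves (i) for $T=1$. For general $T$, average out the steps of the block one at a time, starting with the earliest. Averaging under a fixed law preserves monotonicity in the remaining steps.

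For (ii), apply Bayes' rule and the Markov property. The density of the conditional law of $\omega_b$ with respect to $\pi$ takes only values of the form
$$\frac{\Pr\{\theta(1)=\theta\mid\theta(0)=\tilde\theta\}}{\Pr\{\theta(1)=\theta\}}.$$
Let $\kappa$ be the largest of these finitely many positive numbers and their reciprocals. ∎

**Lemma 4.** Let $e_{b+1}=F_b(\omega_b)e_b+D_b(\omega_b)d_b$, where $F_b$ and $D_b$ are periodic in $b$. Assume that $e_0$ and the $d_b$ are independent of the channels and have bounded second moments. Suppose that
$$\mathbb E_b\,[F_b(\omega_b)X_bF_b(\omega_b)']\le\alpha_bX_{b+1}$$
for periodic deterministic $X_b>0$ and $\alpha_b>0$, where the product of the $\alpha_b$ over a period is less than one. Then $\sup_b\mathbb E\|e_b\|^2<\infty$.

**Proof.** Put $F_{b,a}=F_{b-1}(\omega_{b-1})\cdots F_a(\omega_a)$. Applying $\mathbb E_a,\mathbb E_{a+1},\dots$ in turn gives
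$$\mathbb E[F_{b,a}X_aF_{b,a}']\le\alpha_a\cdots\alpha_{b-1}X_b.$$
Thus $\mathbb E\|F_{b,a}\|^2$ decays exponentially in $b-a$. The $D_a$ are bounded, and $d_a$ is independent of $F_{b,a+1}$. Now apply Minkowski's inequality to $e_b=F_{b,0}e_0+\sum_{a<b}F_{b,a+1}D_ad_a$. ∎

### 3.2 Necessity

For a model $(\pi,c)$, consider the inequalities
$$\prod_{j=1}^r c\,|\lambda_j|^{2T}\,\pi\{|\omega|<j\}<1,\qquad 1\le r\le\nu.\tag{8}$$

**Proposition 1.** If the plant is $T$-estimable, then (8) holds for every lower model.

**Proof.** Suppose that, for some $r$, the left side of (8) equals $\Delta\ge1$. By Schur's theorem, $AV=V\Lambda$ for some $V\in\mathbb C^{n\times r}$ with orthonormal columns, where $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_r$.

Fix $1\le a<b$. Let $\Xi_a$ be the coefficient of $w(aT-1)$ in $x(bT)-\hat x(bT)$. Packets sent before time $aT$ do not involve this noise. Hence
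$$V^*\Xi_aV=\Lambda^{(b-a)T}-\sum_{t=a}^{b-1}G_tH_t(\omega_t).$$
Here $H_t(\omega)$ is a deterministic $mT\times r$ matrix whose rows outside $\omega$ have been set to zero. By Definition 1, $G_t$ is a function of $\omega_t,\omega_{t+1},\dots$.

Define
$$M_b=\Lambda^{(b-a)T},\qquad M_t=M_{t+1}-G_tH_t(\omega_t),$$
$$X_a=I,\qquad X_{t+1}=c\,\mathbb E_\pi\mathcal S_{H_t(\omega)}(X_t).$$
The matrix $X_t$ is deterministic, and $M_{t+1}$ depends only on blocks after $t$. By (5) and Definition 2,
$$\mathbb E[M_tX_tM_t^*]\ge\mathbb E[M_{t+1}\mathcal S_{H_t(\omega_t)}(X_t)M_{t+1}^*]\ge\mathbb E[M_{t+1}X_{t+1}M_{t+1}^*].\tag{9}$$

Since $\operatorname{rank}H_t(\omega)\le|\omega|$, Lemma 1 gives $\det(M_bX_bM_b^*)\ge\Delta^{b-a}\ge1$. Chaining (9) and using the arithmetic–geometric mean inequality, we obtain
$$\mathbb E\,\mathrm{tr}(\Xi_a\Xi_a')\ge\mathbb E\,\mathrm{tr}(M_aM_a^*)\ge\mathrm{tr}(M_bX_bM_b^*)\ge r.$$
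The noises are mutually uncorrelated and independent of the channels, so their contributions to the error add. Thus
$$\mathbb E\|x(bT)-\hat x(bT)\|^2\ge\lambda_{\min}(Q)\,r\,(b-1),$$
which is unbounded. ∎

### 3.3 Sufficiency

Choose coordinates in which $A=\mathrm{diag}\{A_u,A_s\}$, with $A_s$ stable and $A_u$ having eigenvalues $\lambda_1,\dots,\lambda_\nu$. Partition $x$, $C$ and the $C_i$ accordingly. The component $x_s$ has bounded variance, and we estimate it by zero.

Write $\simeq$ for equality up to a term that is independent of the channels and has bounded second moment. For fixed $s$,
$$y(k-s)\simeq C_uA_u^{-s}x_u(k).$$
By detectability, the rows of $C_uA_u^{-s}$, $0\le s<\nu$, span $\mathbb R^{1\times\nu}$. So for any row $h$, an FIR filter of $y$ produces a signal $\simeq hx_u(k)$. If $(C_i,A)$ is detectable, a filter of $y_i$ alone does so.

Lemma 1 is sharp for nested observations, but the sets of received packets are not nested. The following code makes the received information nearly nested.

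Take independent rows $h_1,\dots,h_\nu$, and let $H^J$ consist of the first $J$ of them. Number the packets of a block $\ell=1,\dots,mT$. For $\eta>0$, let $\bar C$ be the matrix with rows
$$\bar C_\ell=\sum_{j=1}^{\min\{mT,\nu\}}(\eta\ell)^{j-1}h_j.\tag{10}$$
For a pattern $\omega$, put $J=J(\omega)=\min\{|\omega|,\nu\}$. Let $W_\omega$ be the $J\times mT$ matrix that forms the Newton divided differences, of orders $0,\dots,J-1$, of the first $J$ received packets at the nodes $\eta\ell$. It does not use any dropped packet.

A divided difference of order $j-1$ maps the monomial of degree $i-1$ to $0$ if $i<j$, to $1$ if $i=j$, and to $O(\eta)$ if $i>j$. Therefore $W_\omega\bar C=H^J+O(\eta)$. For fixed $Y>0$ and $K_J=K(Y,H^J)$, the equality case of (5) gives
$$(I-K_JW_\omega\bar C)\,Y\,(I-K_JW_\omega\bar C)'=\mathcal S_{H^{J(\omega)}}(Y)+O(\eta),\tag{11}$$
uniformly over the finitely many patterns. The leading term is nonincreasing in $\omega$.

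**Proposition 2.** If (8) holds for some upper model, then the plant is $T$-estimable with a periodic FIR encoder and a periodic estimator.

**Proof.** Identify $\mathbb R^\nu$ with the real polynomials of degree less than $\nu$. For $t=1,\dots,\tau$, let $h_{t,j}$ be the functional that evaluates the derivative of order $j-1$ at the point $t$. Let $H_t^J$ and $\bar C^{(t)}$ be the corresponding matrices.

Let $\mathcal V$ be any subspace of dimension $r\ge1$. The Wronskian of a basis of $\mathcal V$ is a nonzero polynomial of degree less than $\nu^2$. So for all but at most $\nu^2$ values of $t$, we have $\dim H_t^J\mathcal V=\min\{J,r\}$ for every $J$.

Apply Lemma 2 with $B=c^{\tau/2}A_u^{\tau T}$ and the nested observations $H_t^{J(\omega)}$, where $\omega$ has law $\pi$. For an invariant subspace of dimension $r$, the left side of (7) is at most
$$\Big(\prod_{j\le r}c\,|\lambda_j|^{2T}\pi\{|\omega|<j\}\Big)^{\tau}\Big(\prod_{j\le r}\pi\{|\omega|<j\}\Big)^{-\nu^2}.$$
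By (8), this is less than one for all $r$ once $\tau$ is large. Let $Y_0$ be the resulting fixed point, and put $Y_t=\Psi_t(Y_{t-1})>0$. Set $B_t=I$ for $t<\tau$ and $B_\tau=A_u^{\tau T}$. Then, for some $\alpha\in(0,1)$,
$$c^\tau B_\tau Y_\tau B_\tau'=Y_0-I\le\alpha Y_0.\tag{12}$$

In block $b$, put $t=1+(b\bmod\tau)$ and $\xi_b=A_u^{-(t-1)T}x_u(bT)$, so that $\xi_{b+1}\simeq B_t\xi_b$. From measurements up to time $bT$, the encoder forms a vector $z_b\simeq\bar C^{(t)}\xi_b$ and sends its $mT$ entries during the block. The estimator is
$$\hat\xi_{b+1}=B_t\big[\hat\xi_b+K(Y_{t-1},H_t^{J(\omega_b)})\,W_{\omega_b}(z_b-\bar C^{(t)}\hat\xi_b)\big],\qquad \hat\xi_0=0.$$

By (11), (12) and Definition 2, its error satisfies the inequality of Lemma 4 with $X_b=Y_{t-1}$ and
$$\alpha_b=c+O(\eta)\quad(t<\tau),\qquad \alpha_b=\alpha c^{1-\tau}+O(\eta)\quad(t=\tau).$$
The product over a period is $\alpha+O(\eta)$, which is less than one for small $\eta$. For such a fixed $\eta$, the error is bounded at the block boundaries. Open-loop prediction keeps it bounded inside the blocks. The estimator has block memory $T$. ∎

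**Proof of Theorem 1.** Parts (a) and (b) follow from Lemma 3(i) and Propositions 1 and 2 with $T=1$.

For (c), take $h_j=C_{1,u}A_u^{-(j-1)}$. Let $\mathcal V$ be an $A_u$-invariant subspace of dimension $r$. The restriction of the observable pair $(C_{1,u},A_u^{-1})$ to $\mathcal V$ is observable. Hence $\dim H^J\mathcal V=\min\{J,r\}$.

Apply Lemma 2 with $\tau=1$, $B=A_u$, and the observation $H^{J(\theta)}$ under $\Pr_{\varepsilon^+}$. The left side of (7) is at most $\Delta_r(\varepsilon^+)<1$. Let $X$ be the fixed point, and put $K_J=K(X,H^J)$.

Sensor $i$ filters its own measurements to obtain $z_i(k)\simeq\bar C_ix_u(k)$. The estimator is
$$\hat x_u(k+1)=A_u\big[\hat x_u(k)+K_{J(\theta(k))}W_{\theta(k)}(z(k)-\bar C\hat x_u(k))\big].\tag{13}$$
By (11) and Lemma 3(i), its error matrix $F$ satisfies $\mathbb E_k[FXF']\le X-I+O(\eta)$. Lemma 4 applies for small $\eta$. The only gains to be stored are $K_J$, $1\le J\le\min\{m,\nu\}$. ∎

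**Remark 3.** The divided differences in (13) take $O(J^2)$ operations. If all sensors measure the same output, the filters are simply
$$z_i(k)=\sum_{0\le j<\min\{m,\nu\}}(\eta i)^jy_i(k-j).$$
A small $\eta$ amplifies noise through $W_\theta$. Theorem 1 concerns boundedness of the error, and (13) is not claimed to minimize it. □

## 4 Raw Measurements and a Cascade Estimator

We now return to the setting of [1], with no encoder and with arbitrary $m$ and $C$. Consider the stationary *cascade* estimator
$$\zeta_0=\hat x(k),\qquad \zeta_i=\zeta_{i-1}+\gamma_i(k)K_i\,[y_i(k)-C_i\zeta_{i-1}],\qquad \hat x(k+1)=A\zeta_m.\tag{14}$$
It has one constant gain $K_i\in\mathbb R^n$ per sensor. It is of the form (3), where the $i$th column of $L_\theta$ is
$$A(I-\gamma_mK_mC_m)\cdots(I-\gamma_{i+1}K_{i+1}C_{i+1})K_i.$$
Call gains in (3) *triangular* if their $i$th column depends only on $\gamma_{i+1},\dots,\gamma_m$. Cascade gains are triangular. So are constant gains, including those of the locally optimal estimator in [1].

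For $\mathcal I\subseteq\{1,\dots,m\}$, let $\mathcal U_{\mathcal I}$ be the space of unstable states that are unobservable from the sensors outside $\mathcal I$. Put $\mathcal M_{\mathcal I}=|\det(A_u|_{\mathcal U_{\mathcal I}})|$, with value one if $\mathcal U_{\mathcal I}=\{0\}$. The *cut condition* at $\varepsilon$ is
$$\mathcal M_{\mathcal I}^2\prod_{i\in\mathcal I}\varepsilon_i<1\qquad\text{for every nonempty }\mathcal I.\tag{15}$$

**Theorem 2.** Under the assumptions of Section 2, the following hold.

(a) If (15) holds at $\varepsilon^+$, then some cascade estimator has bounded MS error, and the system is MS detectable.

(b) If (3) has bounded MS error for some triangular gains, then (15) holds at $\varepsilon^-$.

For memoryless channels, (15) is thus necessary and sufficient for a stable cascade estimator to exist.

**Proof.** The observation $\gamma_iC_i$ is nested. With loss probability $\varepsilon_i$, its averaged map is
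$$\Psi_i(X)=\varepsilon_iX+(1-\varepsilon_i)\mathcal S_{C_i}(X).$$
By Lemma 1, this map multiplies $\det_{\mathcal V}X$ by $\varepsilon_i$ if $C_i\mathcal V\ne\{0\}$, and by one otherwise.

(a) Work on the unstable part, with $\varepsilon=\varepsilon^+$. For a nonzero invariant subspace $\mathcal V$, let $\mathcal I=\{i:C_{i,u}\mathcal V\ne\{0\}\}$. This set is nonempty by detectability, and $\mathcal V\subseteq\mathcal U_{\mathcal I}$. All eigenvalues of $A_u$ have modulus at least one, so $|\det(A_u|_{\mathcal V})|\le\mathcal M_{\mathcal I}$. Thus (15) implies (7) with $B=A_u$ and $\tau=m$.

Let $Y_0$ be the fixed point from Lemma 2. Put $Y_i=\Psi_i(Y_{i-1})$ and $K_i=K(Y_{i-1},C_{i,u})$. Given the later patterns, the $\gamma_i(k)$ are independent, with loss probabilities at most $\varepsilon_i^+$. Hence
$$\mathbb E_k\big[(I-\gamma_iK_iC_{i,u})Y_{i-1}(I-\gamma_iK_iC_{i,u})'\big]\le Y_i.$$
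Averaging over $\gamma_1,\dots,\gamma_m$ in turn shows that the error matrix $F$ satisfies $\mathbb E_k[FY_0F']\le Y_0-I$. So Lemma 4 applies.

Extend each $K_i$ by zero on the stable part. The full error matrix is then block triangular, with MS stable diagonal blocks $F$ and $A_s$. It is therefore MS stable.

(b) Take $\varepsilon=\varepsilon^-$, and let $g_i$ be the $i$th column of $L_\theta$. Define $M_{m+1}=A$ and $M_i=M_{i+1}-g_i\gamma_iC_i$. Then $M_1$ is the error matrix $F$, and $M_{i+1}$ depends only on $\gamma_{i+1},\dots,\gamma_m$. By (5) and conditional independence, for every deterministic $Y\ge0$,
$$\mathbb E_k[M_iYM_i']\ge\mathbb E_k[M_{i+1}\Psi_i(Y)M_{i+1}'].$$
Therefore
$$\mathbb E_k[FYF']\ge\Phi(Y):=A\,(\Psi_m\circ\dots\circ\Psi_1)(Y)\,A'.$$

Suppose that (15) fails for $\mathcal I$. Then $\mathcal V=\mathcal U_{\mathcal I}$ is nonzero. On matrices with range $\mathcal V$, the map $\Phi$ preserves the range and multiplies $\det_{\mathcal V}$ by at least $\mathcal M_{\mathcal I}^2\prod_{i\in\mathcal I}\varepsilon_i^-\ge1$.

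Let $\Pi$ be the orthogonal projector onto $\mathcal V$. The coefficient $F_{b,a}$ of $w(a-1)$ in the error at time $b$ satisfies
$$\mathbb E\,\mathrm{tr}(F_{b,a}F_{b,a}')\ge\mathrm{tr}\,\Phi^{b-a}(\Pi)\ge\dim\mathcal V.$$
Summing over $a$, as in Proposition 1, shows that the error is unbounded. ∎

**Remark 4.** We have $\mathcal U_{\mathcal I}\cap\mathcal U_{\mathcal J}=\mathcal U_{\mathcal I\cap\mathcal J}$ and $\mathcal U_{\mathcal I}+\mathcal U_{\mathcal J}\subseteq\mathcal U_{\mathcal I\cup\mathcal J}$. Hence $\log\mathcal M_{\mathcal I}$ is supermodular. Condition (15) can therefore be tested by submodular minimization, with a number of evaluations of $\mathcal M_{\mathcal I}$ that is polynomial in $m$ [20].

The $i$th Wonham block has Mahler measure $\mu_i=\mathcal M_{\{i,\dots,m\}}/\mathcal M_{\{i+1,\dots,m\}}$. Theorems 5 and 6 of [1] give the sufficient condition $\varepsilon_i^+\mu_i^2<1$ for all $i$. Supermodularity yields $\mathcal M_{\mathcal I}\le\prod_{i\in\mathcal I}\mu_i$, so that condition implies (15) at $\varepsilon^+$, for any ordering of the sensors. Condition (15) also lets several sensors share one mode, including when $m>n$. □

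## 5 The Required Length of Loss History

Let $N_T$ be the number of arrivals in $T$ steps. Lemma 3(ii) and Propositions 1 and 2 show that
$$\prod_{j=1}^r|\lambda_j|^{2T}\Pr\{N_T<j\}<\kappa^{\pm r},\qquad 1\le r\le\nu,\tag{16}$$
is necessary for $T$-estimability with the plus sign, and sufficient with the minus sign. For memoryless channels this is exact for every $T$. For Markovian channels, $\kappa$ becomes negligible for long blocks.

Define, for $x\ge0$ and $\beta>0$,
$$R(x)=\sup_{t\ge0}\Big[-tx-\sum_{i=1}^m\log\rho\big(P_i\,\mathrm{diag}\{1,e^{-t}\}\big)\Big],\qquad \bar R(\beta)=\frac1\beta\int_0^\beta R(x)\,dx.$$
The large deviation theorem for finite irreducible Markov chains [21, Theorem 3.1.2] gives
$$-T^{-1}\log\Pr\{N_T<xT\}\to R(x)\qquad\text{for every }x>0.\tag{17}$$
The function $R$ is convex, nonincreasing and lower semicontinuous, so it is continuous on $[0,\infty)$. It satisfies $R(0)=-\sum_i\log(1-q_i)$ and vanishes for $x\ge m$. Therefore $\bar R$ decreases strictly and continuously from $R(0)$ to zero.

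**Theorem 3.** Fix the Markovian channels and a number $\lambda>1$ with $\lambda^2\prod_i(1-q_i)<1$. Let $\beta_*$ be the unique solution of $\bar R(\beta_*)=2\log\lambda$. For each $\nu$, take any plant as in Section 2 whose $\nu$ unstable eigenvalues all have modulus $\lambda$. Let $T_\nu$ be the least $T$ for which this plant is $T$-estimable. Then
$$\lim_{\nu\to\infty}\frac{T_\nu}{\nu}=\frac1{\beta_*}.$$

**Proof.** Put
$$a_T(r)=-\frac1{rT}\sum_{j\le r}\log\Pr\{N_T<j\}.$$
This is nonincreasing in $r$. Hence (16) is equivalent to
$$2\log\lambda<a_T(\nu)\pm T^{-1}\log\kappa.\tag{18}$$
The left side of (17) is at most $-T^{-1}\log\Pr\{N_T=0\}$, which is bounded in $T$. By dominated convergence, $a_T(\nu)\to\bar R(\beta)$ whenever $T\to\infty$ and $\nu/T\to\beta\in(0,\infty)$.

For $0<\beta<\beta_*$, the choice $T=\lceil\nu/\beta\rceil$ satisfies the sufficient form of (18) for large $\nu$. Thus $\liminf\nu/T_\nu\ge\beta_*$.

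For the converse, put $\delta=\prod_i\varepsilon_i^-$, and apply Proposition 1 with the lower model of Lemma 3(i). At most $mT$ of the probabilities in (8) are less than one, and each is at least $\delta^T$. So $T$-estimability implies $\lambda^{2T\nu}\delta^{mT^2}<1$. It follows that $\nu/T_\nu$ is bounded, and hence that $T_\nu\to\infty$.

By the necessary form of (18), every limit point $\beta$ of $\nu/T_\nu$ satisfies $\bar R(\beta)\ge2\log\lambda$. Therefore $\beta\le\beta_*$. ∎

The estimators of [6, 7] use a sliding window. Say that (2) has *window* $d$ if $G_{k,s}$ depends only on the patterns $\theta(t)$ with $s-d\le t\le k$. Block memory $T$ implies window $T-1$, so a window of order $\nu$ is sufficient. It is also necessary.

**Proposition 3.** In the setting of Theorem 3, put $\delta=\prod_i\varepsilon_i^-$ and $\chi=\log(1/\delta)/\log\lambda$. If some encoder and some estimator with window $d$ give bounded MS error, then
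$$\nu<m\chi\lceil\chi(d+1)\rceil.$$

**Proof.** Take $T=\lceil\chi(d+1)\rceil$. This exceeds $d$, because $\chi>2$. Let $\mathcal O_t$ be the event that all packets in the first $d$ steps of block $t$ are dropped. On $\mathcal O_t$, the weights of the packets received in block $t$ depend only on $\omega_t,\omega_{t+1},\dots$.

Repeat the proof of Proposition 1 with $r=\nu$ and the lower model of Lemma 3(i). Multiply each $M_t$ by the indicator of $\mathcal O_t\cap\dots\cap\mathcal O_{b-1}$. The modified $M_t$ depends only on blocks from $t$ onward. The function $\mathbf 1_{\mathcal O_t}\mathcal S_{H_t(\omega)}(X_t)$ is nonincreasing in $\omega$. So the outer inequality in (9) holds with
$$X_{t+1}=\mathbb E_\pi[\mathbf 1_{\mathcal O_t}\mathcal S_{H_t(\omega)}(X_t)]=\delta^d\,\mathbb E_\pi[\mathcal S_{H_t(\omega)}(X_t)\mid\mathcal O_t].$$
Lemma 1 gives $\det X_{t+1}\ge\delta^{d\nu+mT^2}\det X_t$. Bounded error therefore requires $\lambda^{2T\nu}\delta^{d\nu+mT^2}<1$. Since $\lambda^T\delta^d\ge1$, this implies $\lambda^{T\nu}\delta^{mT^2}<1$, which is $\nu<m\chi T$. ∎

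For these plants, a gain table indexed by all histories in the window must have a size exponential in $\nu$.

## 6 Examples

### 6.1 Exceeding the total capacity

Take two memoryless channels with $\varepsilon_1=\varepsilon_2=1/2$, and
$$A=\begin{bmatrix}0&a\\1&0\end{bmatrix},\qquad C_1=C_2=[\,1\ \ 0\,],\qquad a>1.$$
The total capacity condition is $a^2<4$. Theorem 1 gives $\Delta_1=a/4$ and $\Delta_2=3a^2/16$, so the limit is $a^2<16/3$.

Sufficiency can be checked directly. Let the sensors send $y_i(k)\pm\eta y_i(k-1)\simeq x_1(k)\pm\eta x_2(k)$, one with each sign. If both packets arrive, solve for the state. If only one arrives, correct $\hat x_1$ so that the estimate matches it. Without noise, the second moments $s_1,s_2$ of the prediction errors obey
$$s_1(k+1)=\tfrac34a^2s_2(k),\qquad s_2(k+1)=\tfrac14s_1(k)+\tfrac12\eta^2s_2(k).$$
This recursion is stable exactly when $3a^2/16+\eta^2/2<1$. For instance, $a=2.2$ and $\eta=0.4$ give $0.9875$, although $a^2=4.84>4$.

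### 6.2 Three redundant sensors

Let $A=\mathrm{diag}\{\lambda_1,\lambda_2,\lambda_3\}$ with $\lambda_1>\lambda_2>\lambda_3>1$. Take three sensors with $C_i=[\,1\ 1\ 1\,]$, $q_i=0.8$ and $p_i\le0.2$. Then $\varepsilon_i^+=0.2$, and $\Pr_{\varepsilon^+}\{N<j\}$ equals $0.008$, $0.104$ and $0.488$ for $j=1,2,3$.

| Design | Sufficient condition |
|---|---|
| Wonham decomposition [1] | $\mathcal M(A)^2<5$ |
| Cascade (14), raw measurements | $\mathcal M(A)^2<125$ |
| Local filters and (13) | $\lambda_1^2<125$, $\ (\lambda_1\lambda_2)^2<1201.9\ldots$, $\ \mathcal M(A)^2<2462.9\ldots$ |

The cascade handles $A=\mathrm{diag}\{3,2,1.5\}$, and (13) handles $A=\mathrm{diag}\{8,3,2\}$.

When $p_i=0.2$, the last row is also necessary. The plant $A=\mathrm{diag}\{8,3,2.1\}$ has $\mathcal M(A)^2=2540.16$, so it is not $1$-estimable with any linear encoder. Yet it satisfies the spectral radius condition, since $8^2\cdot0.008=0.512<1$.

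## 7 Conclusion

For memoryless channels, the stability limit of linear coding with jump linear estimation is a majorization relation between the unstable eigenvalues and the distribution of the number of arrivals. The same relation bounds the Markovian case from both sides. Mode-dependent gains make the supportable entropy of identical channels quadratic in their number, and this order is reached without storing $2^m$ gains. For raw measurements, a cascade fuses all sensors under a cut condition. For plants with many unstable modes of equal modulus, the required loss history grows linearly in the number of modes.

Three questions are not settled here: the exact condition for channels with memory at a fixed $T$, the limit of local encoders when the sensors observe different modes, and the smallest error attainable inside the stability region.

## Appendix

**Proof of Lemma 2.** The map $\Phi$ is nondecreasing, positively homogeneous, and continuous along decreasing sequences, because each $\mathcal S_H$ is. Hence the iterates $X_0=0$, $X_{k+1}=I+\Phi(X_k)$ are nondecreasing.

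Suppose that they are unbounded. Along a subsequence, $Y_k=X_k/\|X_k\|$ converges to some $Y\ge0$ with $Y\ne0$. From $X_k\le X_{k+1}$ we get
$$Y_k\le I/\|X_k\|+\Phi(Y_k).$$
For each $\delta>0$, we have $Y_k\le Y+\delta I$ far enough along the subsequence. Thus $Y\le\Phi(Y+\delta I)$. Letting $\delta$ decrease to zero gives
$$Y\le\Phi(Y).\tag{19}$$

Let $\mathcal V$ be the range of $Y$. By Lemma 1, each $\Psi_t$ preserves ranges, so $\Phi(Y)$ has range $B\mathcal V$. Inequality (19) gives $\mathcal V\subseteq B\mathcal V$. The two spaces have the same dimension, so $B\mathcal V=\mathcal V$.

By the equality case of Lemma 1, $\det_{\mathcal V}\Phi(Y)$ equals $\det_{\mathcal V}Y$ times the left side of (7). Thus $\det_{\mathcal V}\Phi(Y)<\det_{\mathcal V}Y$, which contradicts (19).

The iterates therefore increase to a limit $X\ge I$. For each $\delta\in(0,1)$ and all large $k$, we have $(1-\delta)X\le X_k\le X$. Monotonicity and homogeneity then give $\Phi(X_k)\to\Phi(X)$. Hence $X=I+\Phi(X)$. ∎
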